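# A short proof of a Berry-Esséen bound for wavelet regression with linear process errors based on an LNQD sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Wang (2020) gave a Berry-Esséen bound for the wavelet estimator in a fixed design regression model whose errors form a linear process with linearly negative quadrant dependent innovations. We give a short proof under the same assumptions, with one term of the bound removed. After small weights are deleted and the filter is truncated, the estimator splits into adjacent blocks, each having coefficients of one sign. Hoeffding's identity then both decouples the blocks and bounds their moments. No separating blocks, characteristic functions or quoted inequalities for dependent variables are needed.

**Keywords:** wavelet estimation; Berry-Esséen bound; linearly negative quadrant dependent sequence; Hoeffding's identity

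**Mathematics Subject Classification:** 60F05, 60E15, 62G20

## 1. Introduction

We work with the fixed design regression model

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n, \tag{1.1}$$

in which the bounded function $g$ on $[0,1]$ is to be estimated, the points $x_{ni}$ are given, and the $\varepsilon_{ni}$ are random errors. Antoniadis et al. [1] introduced the wavelet estimator

$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k). \tag{1.2}$$

Here $\phi$ is the real scaling function of a multiresolution analysis, $m=m(n)$ is a positive integer, and the intervals $A_i=[s_{i-1},s_i)$ partition $[0,1]$. The following notions of dependence will be used.

**Definition 1.1.** [2] A pair $X,Y$ is negative quadrant dependent (NQD) if $P(X<x,Y<y)\le P(X<x)P(Y<y)$ for all real $x,y$.

**Definition 1.2.** [3] A sequence $\{X_j\}$ is linearly negative quadrant dependent (LNQD) if $\sum_{i\in A}r_iX_i$ and $\sum_{j\in B}r_jX_j$ are NQD whenever $A,B$ are disjoint finite sets and the coefficients are positive.

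Wang and Zhang [4] obtained a Berry-Esséen bound for LNQD sums. For weighted estimators in (1.1) with linear process errors, Liang and Li [5] treated negatively associated innovations and Ding et al. [6] treated LNQD innovations. For the estimator (1.2), Li et al. [7] studied associated errors, and Hu and Wang [8] studied linear process errors with LNQD innovations. El Alem et al. [9] recently considered a wider class of negatively dependent errors, with weights that are positive or whose positive parts asymptotically determine the variance.

The proofs in [8, 9] use Bernstein's big and small blocks. In [8] the estimator is split into four sums, three of which are estimated separately as remainders. The fourth is handled by quoted moment and characteristic function inequalities for LNQD variables, together with Esséen's smoothing inequality.

The purpose of this paper is a simpler proof of the theorem of [8]. It has one remainder and one family of blocks, and all the required consequences of the LNQD property come from one elementary identity. The only results quoted are the three textbook facts in the Appendix.

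Several ingredients are borrowed. Adjacent blocks were used for associated variables by Newman [10] and Wood [11]. Lemma 3.2(i) is a version for smooth functions of Newman's inequality [3], and we follow his induction and Lehmann's proof [2] of Hoeffding's identity. Convex comparison with independent sums, used in Lemma 3.2(ii), appears in Shao [12] and in Boutsikas and Vaggelatou [13], who also derive distance bounds from it. Averaging over shifts of a partition is a standard device; see, e.g., [14]. What we add is the trimming of the weights that makes these tools applicable to (1.2), with a single length governing the trimming, the truncation and the blocks.

Section 2 gives the assumptions and results. Section 3 states three lemmas and proves the results, and Section 4 proves the lemmas. The letter $C$ stands for positive constants that may change from line to line and do not depend on $n$, $t$ or $x$. We write $\|X\|_r=(E|X|^r)^{1/r}$, and $I(\cdot)$ is the indicator function.

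## 2. Basic assumptions and main results

The assumptions are those of [8].

**Assumption (A1)** The vector $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as $(\xi_1,\dots,\xi_n)$, where $\xi_i=\sum_{k\in\mathbb Z}|a_k|e_{i-k}$ and $\sum_k|a_k|<\infty$. The $e_j$ are identically distributed and LNQD, with $Ee_0=0$ and $E|e_0|^{2+\delta}<\infty$ for some $0<\delta\le1$.

**Assumption (A2)** The sequence $\{\xi_i\}$ has a spectral density $f$ with $0<C_1\le f\le C_2<\infty$ on $(-\pi,\pi]$.

**Assumption (A3)** (i) The scaling function $\phi$ is $r$-regular for a positive integer $r$, Lipschitz and compactly supported, and its Fourier transform satisfies $|\hat\phi(\omega)-1|=O(|\omega|)$. (ii) $\max_i(s_i-s_{i-1})=O(n^{-1})$.

**Assumption (A4)** The function $g$ is Lipschitz and lies in a Sobolev space of order greater than $1/2$.

**Assumption (A5)** The positive integers $p=p_n$ and $q=q_n$ satisfy $p+q\le3n$, $q/p\to0$ and

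$$\gamma_{1n}:=\frac{q2^m}{p}\to0,\qquad \gamma_{2n}:=\frac{p2^m}{n}\to0,\qquad \gamma_{3n}:=n\Big(\sum_{|k|>n}|a_k|\Big)^2\to0.$$

Put $\sigma_n^2=\operatorname{Var}\hat g_n(t)>0$ and $S_n=S_n(t)=\sigma_n^{-1}(\hat g_n(t)-E\hat g_n(t))$. Let $\Phi$ be the standard normal distribution function, and set

$$u(q)=\sup_{i\ge1}\sum_{j\ge1:\,|j-i|\ge q}|\operatorname{Cov}(e_i,e_j)|.$$

We write $\bar u(q)$ for the same expression with $i$ and $j$ ranging over $\mathbb Z$.

**Theorem 2.1.** Under (A1)–(A5), for every $t\in[0,1]$,

$$\sup_x|P(S_n(t)\le x)-\Phi(x)|\le C\big(\gamma_{1n}^{1/3}+\gamma_{2n}^{1/3}+\gamma_{2n}^{\delta/2}+u^{1/3}(q)\big). \tag{2.1}$$

If $u(q)$ is replaced by $\bar u(q)$, the term $\gamma_{2n}^{1/3}$ may be omitted.

**Remark 2.1.** Theorem 2.1 of [8] is (2.1) with the additional term $\gamma_{3n}^{1/3}$ on the right. Since $u\le\bar u$, (2.1) implies it under either convention for the range of the indices. The proof uses neither (A4) nor the condition on $\hat\phi$.

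**Corollary 2.1.** Suppose that (A1)–(A4) hold with $\delta\ge2/3$ and that $\gamma_{3n}\to0$. Let $2^m/n=O(n^{-\theta})$ and $u(n)=O(n^{-(\theta-\rho)/(2\rho-1)})$, where $1/2<\rho<\theta<1$. Then the left side of (2.1) is $O(n^{-(\theta-\rho)/3})$.

**Corollary 2.2.** Suppose that (A1)–(A4) hold with $\delta=1$, that $\gamma_{3n}\to0$, and that $4^mn^{-1}\log n\to0$. Let $\bar u(n)=O(\exp(-\alpha n))$ for some $\alpha>0$. Then the left side of (2.1) is $O((4^mn^{-1}\log n)^{1/5})$.

**Remark 2.2.** The proof also settles two points in the argument of [8]. First, an inequality for LNQD variables is applied there to block sums. These sums can have coefficients of both signs, which Definition 1.2 does not cover. Each of our blocks has coefficients of one sign.

Second, the bound $\sigma_n^2\ge C2^m/n$ of [8, Lemma 3.5] can fail under (A3)(ii) when $m\to\infty$. Indeed, let half of the $A_i$ evenly divide an interval of length $O(2^{-m})$ containing the support of $E_m(t,\cdot)$. Then all weights in (1.2) are $O(1/n)$, and (A2) gives $\sigma_n^2=O(1/n)$. We need only $\sigma_n^{-2}\le Cn$.

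## 3. Preliminary lemmas and proof of the main results

Fix $t\in[0,1]$ and write

$$w_i=\int_{A_i}E_m(t,s)\,ds,\qquad c_i=w_i/\sigma_n,\qquad \lambda=4^m/n,$$

with $c_i=0$ for $i\notin\{1,\dots,n\}$. By (A1) we may take $S_n=\sum_ic_i\xi_i$. Call a finite sum $\sum_jb_je_j$ *one-signed* if its coefficients are all nonnegative or all nonpositive.

**Lemma 3.1.** Under (A1), every finitely supported real sequence $\{b_j\}$ satisfies

$$\Big\|\sum_jb_je_j\Big\|_2^2\le\sum_{i,j}|b_ib_j\operatorname{Cov}(e_i,e_j)|\le2Ee_0^2\sum_jb_j^2.$$

**Lemma 3.2.** Under (A1), let $y_h=\sum_{j\in B_h}b_je_j$, $1\le h\le N$, be one-signed sums over disjoint finite sets, where the sign may depend on $h$. Let $y_1^*,\dots,y_N^*$ be independent, with $y_h^*$ distributed as $y_h$. Then:

(i) for every $F\in C^2(\mathbb R)$ with bounded second derivative,

$$\Big|EF\Big(\sum_hy_h\Big)-EF\Big(\sum_hy_h^*\Big)\Big|\le\sup|F''|\sum_{h<l}|\operatorname{Cov}(y_h,y_l)|;$$

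(ii) $E|y_h|^{2+\delta}\le C\big(\sum_{j\in B_h}b_j^2\big)^{1+\delta/2}$.

**Lemma 3.3.** Under (A1)–(A3) and (A5), there is a constant $K$ such that, for all large $n$ and uniformly in $t$:

(i) $\sum_ic_i^2\le C$ and $\max_ic_i^2\le C\lambda$;

(ii) if $c_ic_j<0$, then $|c_i|\le K|i-j|\lambda n^{-1/2}$.

**Proof of Theorem 2.1.** Let $\eta=(\gamma_{1n}+\gamma_{2n}+u(q))^{1/3}$. The left side of (2.1) is at most 1, so we may assume that $\eta$ is below a small fixed constant. Since $\eta^3\ge1/n$, this makes $n$ large. Set $L=\lceil p2^{-m}\rceil$. Because $p2^{-m}=q/\gamma_{1n}\ge1$ and the sequence $\{\gamma_{3n}\}$ is bounded,

$$\frac qL\le\gamma_{1n},\qquad L\lambda\le2\gamma_{2n},\qquad\Big(\sum_{|k|>L}|a_k|\Big)^2=\frac{\gamma_{3L}}{L}\le C\gamma_{1n}. \tag{3.1}$$

*Step 1: trimming.* Let $v_i=c_i$ if $i>L$ and $|c_i|>3KL\lambda n^{-1/2}$, and let $v_i=0$ otherwise. By Lemma 3.3(i),

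$$\sum_i(c_i-v_i)^2\le CL\lambda+9K^2(L\lambda)^2\le C\eta^3. \tag{3.2}$$

Define the finite sum

$$T_n=\sum_{|k|\le L}|a_k|\sum_iv_ie_{i-k}=\sum_{j\ge1}b_je_j,\qquad b_j=\sum_{|k|\le L}|a_k|v_{j+k}.$$

Then

$$S_n-T_n=\sum_{|k|>L}|a_k|\sum_ic_ie_{i-k}+\sum_{|k|\le L}|a_k|\sum_i(c_i-v_i)e_{i-k}.$$

Apply Lemma 3.1 to the inner sums. The triangle inequality, Lemma 3.3(i), (3.1) and (3.2) give

$$\|S_n-T_n\|_2^2\le C\eta^3. \tag{3.3}$$

Lemma 3.3(i) and the triangle inequality in $\ell^2$ and $\ell^\infty$ also give

$$\sum_jb_j^2\le C,\qquad\max_jb_j^2\le C\lambda. \tag{3.4}$$

By Lemma 3.3(ii), $v_iv_j<0$ forces $|i-j|>3L$. Any $L$ consecutive $b_j$ are nonnegative combinations of $3L$ consecutive $v_i$. Hence every sum of $L$ consecutive terms $b_je_j$ is one-signed.

*Step 2: blocks.* There are $L$ partitions of $\mathbb Z$ into blocks of $L$ consecutive integers. For each of them, let $\Delta$ be the sum of $|b_ib_j\operatorname{Cov}(e_i,e_j)|$ over the ordered pairs $(i,j)$ lying in different blocks. A given pair is separated by at most $|i-j|$ of the partitions. The average of $\Delta$ over the partitions is therefore at most

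$$\frac qL\sum_{|i-j|<q}|b_ib_j\operatorname{Cov}(e_i,e_j)|+\sum_{\substack{i,j\ge1\\|i-j|\ge q}}\frac{b_i^2+b_j^2}{2}|\operatorname{Cov}(e_i,e_j)|\le C\Big(\frac qL+u(q)\Big), \tag{3.5}$$

by Lemma 3.1 and (3.4). Fix a partition with $\Delta\le C\eta^3$. Let $y_h$ be the corresponding block sums of $T_n$, and put $H_n=\sum_hy_h^*$ as in Lemma 3.2. That lemma, (3.1) and (3.4) yield

$$|EF(T_n)-EF(H_n)|\le C\eta^3\sup|F''|, \tag{3.6}$$

$$\sum_hE|y_h|^{2+\delta}\le C(L\lambda)^{\delta/2}\sum_jb_j^2\le C\gamma_{2n}^{\delta/2}. \tag{3.7}$$

*Step 3: normal approximation.* Let $\tau=\|H_n\|_2$. We have $|\tau^2-ET_n^2|\le\Delta$ and $\|S_n\|_2=1$, so (3.3) gives $|\tau-1|\le C\eta\le1/2$. Since $x\Phi'(x)$ is bounded, $|\Phi(x/\tau)-\Phi(x)|\le C\eta$. Lemma A.1 and (3.7) now give

$$\sup_x|P(H_n\le x)-\Phi(x)|\le C(\gamma_{2n}^{\delta/2}+\eta). \tag{3.8}$$

Given $x$, choose $F\in C^2(\mathbb R)$ with $I(z\le x+\eta)\le F(z)\le I(z\le x+2\eta)$ and $|F''|\le C\eta^{-2}$. By (3.3) and Chebyshev's inequality, $P(|S_n-T_n|>\eta)\le C\eta$. Using (3.6) for $F$ and for $F(\cdot+3\eta)$, we get

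$$P(S_n\le x)\le EF(T_n)+C\eta\le P(H_n\le x+2\eta)+C\eta,$$

$$P(S_n\le x)\ge EF(T_n+3\eta)-C\eta\ge P(H_n\le x-2\eta)-C\eta.$$

As $\Phi$ is Lipschitz, these inequalities and (3.8) prove (2.1).

For the last assertion, note that the condition $i>L$ in Step 1 served only to keep the indices in (3.5) positive. With $\bar u$ in place of $u$ we can drop it, which removes the term $CL\lambda$ from (3.2). The same proof then applies with $\eta^3=\gamma_{1n}+\gamma_{2n}^2+\bar u(q)\ge n^{-2}$, and $\gamma_{2n}^{2/3}\le\gamma_{2n}^{\delta/2}$. $\square$

**Proof of Corollary 2.1.** As in [8], take $p=\lfloor n^\rho\rfloor$ and $q=\lfloor n^{2\rho-1}\rfloor$. Then $\gamma_{1n}$, $\gamma_{2n}$ and $u(q)$ are all $O(n^{\rho-\theta})$. Thus (A5) holds, and (2.1) gives the result. $\square$

**Proof of Corollary 2.2.** For large $n$, take $q=\lceil\alpha^{-1}\log n\rceil$, $\mu=q4^m/n$ and $p=\lceil q2^m\mu^{-3/5}\rceil$. Then $\mu\to0$, $\gamma_{1n}\le\mu^{3/5}$, $\gamma_{2n}\le2\mu^{2/5}$ and $\bar u(q)=O(1/n)$. Thus (A5) holds, and the last assertion of Theorem 2.1 gives the bound $C\mu^{1/5}$. $\square$

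## 4. Proofs of the preliminary lemmas

We first derive Hoeffding's identity in the form needed. Let $U,V$ have finite moments of order $2+\delta$, and let $(U',V')$ be an independent copy of $(U,V)$. For $F\in C^2(\mathbb R)$ with $|F''(z)|\le C(1+|z|^\delta)$,

$$\begin{aligned}&F(U+V)-F(U+V')-F(U'+V)+F(U'+V')\\&\qquad=\iint F''(x+y)\,[I(U<x)-I(U'<x)]\,[I(V<y)-I(V'<y)]\,dx\,dy.\end{aligned}$$

The integral of the absolute value is at most $C(1+|U|+|U'|+|V|+|V'|)^{2+\delta}$, so Fubini's theorem applies. Taking expectations and dividing by 2, we obtain

$$EF(U+V)-EF(U+V')=\iint F''(x+y)D(x,y)\,dx\,dy, \tag{4.1}$$

where $D(x,y)=\operatorname{Cov}(I(U<x),I(V<y))$. The choice $F(z)=z^2/2$ shows that $\iint D=\operatorname{Cov}(U,V)$.

Now let $U,V$ be one-signed sums over disjoint index sets. If both have nonnegative coefficients, then $D\le0$ by Definition 1.2. Negating one of the two variables reverses this inequality. So $D\le0$ when the two signs agree and $D\ge0$ when they differ. In both cases,

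$$\iint|D(x,y)|\,dx\,dy=|\operatorname{Cov}(U,V)|. \tag{4.2}$$

**Proof of Lemma 3.1.** The first inequality is immediate. By the above, $\operatorname{Cov}(e_i,e_j)\le0$ for $i\ne j$. The second inequality therefore follows from

$$0\le\operatorname{Var}\Big(\sum_j|b_j|e_j\Big)=Ee_0^2\sum_jb_j^2-\sum_{i\ne j}|b_ib_j\operatorname{Cov}(e_i,e_j)|.\qquad\square$$

**Proof of Lemma 3.2.** (i) We use induction on $N$, the case $N=1$ being trivial. Divide the $y_h$ into two nonempty groups, by sign if both signs occur and arbitrarily otherwise. The two group sums $U,V$ are one-signed. By (4.1) and (4.2),

$$|EF(U+V)-EF(U+V')|\le\sup|F''|\,|\operatorname{Cov}(U,V)|,$$

and $|\operatorname{Cov}(U,V)|$ is at most the sum of $|\operatorname{Cov}(y_h,y_l)|$ over the pairs $h<l$ in different groups.

Take the $y_h^*$ independent of $(U,V')$. Condition on $V'$ and apply the induction hypothesis to $F(\cdot+V')$. This replaces $U$ by the sum $U^*$ of the $y_h^*$ in the first group. Then condition on $U^*$ and replace $V'$ in the same way. These two steps contribute the pairs within each group, so every pair $h<l$ is counted once.

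(ii) Let $F$ be any translate of $|z|^{2+\delta}$, so that $F''\ge0$. If $U,V$ are disjoint subsums of $y_h$, then $D\le0$, and (4.1) gives $EF(U+V)\le EF(U+V')$. The induction in (i), applied to the single terms $b_je_j$, therefore shows that

$$E|y_h|^{2+\delta}\le E\Big|\sum_{j\in B_h}b_je_j^*\Big|^{2+\delta},$$

where the $e_j^*$ are independent copies of $e_0$. Lemma A.2 completes the proof. $\square$

**Proof of Lemma 3.3.** Write $G(s)=E_m(t,s)$. Since $\phi$ has compact support, there is an $M$ such that, for every $x$, at most $M$ of the numbers $\phi(x-k)$, $k\in\mathbb Z$, are nonzero. Hence

$$|G(s)|\le C2^m,\qquad|G(s)-G(s')|\le C4^m|s-s'|,\qquad G(t)=2^m\sum_k\phi(2^mt-k)^2\ge\frac{2^m}{M}. \tag{4.3}$$

The first two bounds hold because $\phi$ is bounded and Lipschitz. The third follows from Lemma A.3 and the Cauchy-Schwarz inequality.

(i) By (4.3), there is a constant $\kappa>0$ such that $G\ge2^m/(2M)$ on an interval $J\subset[0,1]$ of length $\kappa2^{-m}$. The $A_i$ contained in $J$ cover it up to a length $O(1/n)$. Since $2^m/n\le\gamma_{2n}\to0$, they cover at least half of $J$ for large $n$. Thus $\sum_i|w_i|\ge\kappa/(4M)$. By (A2) and the Cauchy-Schwarz inequality,

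$$\sigma_n^2=\int_{-\pi}^{\pi}\Big|\sum_jw_j\exp(\mathrm ij\omega)\Big|^2f(\omega)\,d\omega\ge2\pi C_1\sum_jw_j^2\ge\frac{2\pi C_1}{n}\Big(\frac{\kappa}{4M}\Big)^2.$$

This gives $\sum_ic_i^2\le C$ and $\sigma_n^{-1}\le C\sqrt n$. As $|w_i|\le C2^m/n$, it also gives $c_i^2\le C\lambda$.

(ii) If $w_iw_j<0$, the continuous function $G$ has a zero in the smallest interval containing $A_i\cup A_j$. That interval has length at most $C|i-j|/n$. By (4.3), $|G|\le C\lambda|i-j|$ on $A_i$, so $|w_i|\le C\lambda|i-j|/n$. Multiplying by $\sigma_n^{-1}\le C\sqrt n$ proves (ii). $\square$

## 5. Appendix

**Lemma A.1** (Berry-Esséen inequality; [15, Theorem 5.7]). Let $X_1,\dots,X_N$ be independent and centered, with $\tau^2=\sum_jEX_j^2\in(0,\infty)$, and let $0<\delta\le1$. Then

$$\sup_x\Big|P\Big(\sum_jX_j\le x\Big)-\Phi(x/\tau)\Big|\le C\tau^{-2-\delta}\sum_jE|X_j|^{2+\delta},$$

where $C$ is an absolute constant.

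**Lemma A.2** (Marcinkiewicz-Zygmund inequality; [16, Section 10.3]). For independent centered $X_1,\dots,X_N$ and $r\ge2$,

$$\Big\|\sum_jX_j\Big\|_r^2\le C_r\Big\|\sum_jX_j^2\Big\|_{r/2}\le C_r\sum_j\|X_j\|_r^2,$$

where $C_r$ depends only on $r$. The second step is Minkowski's inequality.

**Lemma A.3** (partition of unity; [17, Chapter 2]). An $r$-regular scaling function of a multiresolution analysis of $L^2(\mathbb R)$, with $r\ge1$, satisfies $\big|\sum_{k\in\mathbb Z}\phi(x-k)\big|=1$ for every $x$.

## References

1. A. Antoniadis, G. Gregoire, I. W. McKeague, *Wavelet methods for curve estimation*, J. Am. Stat. Assoc., **89** (1994), 1340–1353.
2. E. L. Lehmann, *Some concepts of dependence*, Ann. Math. Stat., **37** (1966), 1137–1153.
3. C. M. Newman, *Asymptotic independence and limit theorems for positively and negatively dependent random variables*, in: Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser., **5** (1984), 127–140.
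4. J. F. Wang, L. X. Zhang, *A Berry-Esseen theorem for weakly negatively dependent random variables and its applications*, Acta Math. Hung., **110** (2006), 293–308.
5. H. Y. Liang, Y. Y. Li, *A Berry-Esseen type bound of regression estimator based on linear process errors*, J. Korean Math. Soc., **45** (2008), 1753–1767.
6. L. Ding, P. Chen, Y. Li, *Berry-Esseen bounds of weighted kernel estimator for a nonparametric regression model based on linear process errors under a LNQD sequence*, J. Inequal. Appl., **2018** (2018), 1–12.
7. Y. Li, S. Yang, Y. Zhou, *Consistency and uniformly asymptotic normality of wavelet estimator in regression model with associated samples*, Stat. Probabil. Lett., **78** (2008), 2947–2956.
8. X. Hu, J. Wang, *A Berry-Esséen bound of wavelet estimation for a nonparametric regression model under linear process errors based on LNQD sequence*, AIMS Math., **5** (2020), 6985–6995.
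9. M. K. El Alem, Z. Guessoum, A. Tatachak, O. Sadki, *On the convergence rate in the central limit theorem for linearly extended negative quadrant dependent random variables and its applications*, arXiv:2509.15353, 2025.
10. C. M. Newman, *Normal fluctuations and the FKG inequalities*, Commun. Math. Phys., **74** (1980), 119–128.
11. T. E. Wood, *A Berry-Esseen theorem for associated random variables*, Ann. Probab., **11** (1983), 1042–1047.
12. Q. M. Shao, *A comparison theorem on moment inequalities between negatively associated and independent random variables*, J. Theor. Probab., **13** (2000), 343–356.
13. M. V. Boutsikas, E. Vaggelatou, *On the distance between convex-ordered random variables, with applications*, Adv. Appl. Probab., **34** (2002), 349–374.
14. D. S. Hochbaum, W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, **32** (1985), 130–136.
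15. V. V. Petrov, *Limit Theorems of Probability Theory: Sequences of Independent Random Variables*, Clarendon Press, Oxford, 1995.
16. Y. S. Chow, H. Teicher, *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed., Springer, New York, 1997.
17. Y. Meyer, *Wavelets and Operators*, Cambridge University Press, Cambridge, 1992.
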